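# A Short Convergence Proof for On-the-Fly Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Comanici, Panangaden and Precup showed that the bisimulation metric of a finite Markov Decision Process can be computed under any schedule that updates every pair of states infinitely often, even when suitable approximate updates are mixed with the exact ones. Their proof uses four lemmas and a nested induction. We derive the theorem from one inequality and one observation: if the error does not vanish, then some pair is eventually never updated exactly. The proof needs no update counters, no division of time into sweeps, no monotonicity of the update operator and no comparison with the synchronous algorithm. It also allows any initial estimate.**

## I. Introduction

Bisimulation metrics measure how differently two states of a probabilistic system behave. They were introduced for labelled Markov processes [1] and adapted to Markov Decision Processes (MDPs) by Ferns et al. [2]. The basic algorithm is costly, because each iteration solves transportation problems for all pairs of states. Comanici, Panangaden and Precup [3] proposed an on-the-fly framework in which each step may recompute a pair, skip it, or assign it a heuristic value. Their main result [3, Theorem 2] is that the estimates still converge to the metric.

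The proof in [3] traps the estimates between the metric and the iterates of the synchronous algorithm. The classical proofs for asynchronous iteration [4]–[7] have the same outline. They fix an infinite sequence of accuracy levels and show by induction that the algorithm passes each one. We simplify this outline in two ways.

- The two hypotheses on heuristic updates, used separately in [3], together imply that such an update cannot increase the error. This removes the need to bound the estimates from above and from below.
- We examine a single level, the limit of the largest error. This removes the sequence of levels, the times at which they are passed, and the induction over them.

Section II gives the definitions and reviews earlier work. Section III contains the whole proof. Section IV compares it with the shortest alternatives we know, Section V examines the hypotheses on a small example, and Section VI concludes.

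## II. Bisimulation Metrics for Markov Decision Processes

### A. Problem definition

Fix an MDP with a finite set $S$ of at least two states, a finite set $A$ of actions, rewards $R_{sa}$, next-state distributions $P_{sa}$ and a discount factor $\gamma\in(0,1)$. An *estimate* is a symmetric map $h:S\times S\to\mathbb R_+$ that vanishes on the diagonal. It need not satisfy the triangle inequality. We view it as a function on the finite set $\Omega$ of unordered pairs of distinct states.

Let $\Pi(P,Q)$ be the set of probability distributions on $S\times S$ with marginals $P$ and $Q$. With the Earth Mover's Distance written out, the update operator on estimates is

$$
F(h)(s,s')=\max_{a\in A}\ \inf_{\pi\in\Pi(P_{sa},P_{s'a})}\Big[\,|R_{sa}-R_{s'a}|+\gamma\sum_{i,j\in S}\pi_{ij}\,h(i,j)\Big]. \tag{1}
$$

The bisimulation metric $d^*$ is the fixed point of $F$ [2], [3]. We use only the defining fact that $d^*$ is an estimate with $F(d^*)=d^*$.

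### B. Asynchronous methods

Convergence of asynchronous iteration for maximum-norm contractions goes back to Chazan and Miranker [4] and Baudet [5]. Bertsekas [6] gave the general argument by nested sets; see [7] for value iteration. Castro [8] used an upper-bound lemma and contraction to analyze a sampled bisimulation update in deterministic MDPs. More recently, Baldan et al. [9] treated monotone nonexpansive maps using a different, dampened iteration. Sharifnassab and Sutton [10] avoided sweeps by means of a weighted $\ell_1$ residual, in the linear setting of policy evaluation.

Our ingredients are classical. The contraction estimate for (1) is standard, as is the fact that asynchronous updates of a contraction never increase the largest error. Tseng, Bertsekas and Tsitsiklis [11] follow the set of coordinates farthest from a fixed point. Taking a common point of nested level sets is the usual proof of Dini's theorem. Our contribution is to combine these ideas into a short proof of the theorem of [3].

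## III. Convergence of the General Framework

The algorithm of [3] starts from $h_0=0$; here $h_0$ may be any estimate. At step $k\ge1$ it chooses a partition $\Omega=\alpha_k\cup\beta_k\cup\delta_k$ and a heuristic estimate $\hat h_k$, both of which may depend on the past, and sets

$$
h_k(p)=\begin{cases}
F(h_{k-1})(p) & \text{if } p\in\alpha_k \quad\text{(exact update)},\\
h_{k-1}(p) & \text{if } p\in\beta_k \quad\text{(no update)},\\
\hat h_k(p) & \text{if } p\in\delta_k \quad\text{(heuristic update)}.
\end{cases} \tag{2}
$$

There are two hypotheses.

**(A)** Every pair belongs to $\alpha_k$ for infinitely many $k$.

**(B)** $h_{k-1}(p)\le\hat h_k(p)\le d^*(p)$ whenever $p\in\delta_k$.

The lower bound in (B) is printed in [3, Lemma 4] as $\hat h_k\ge h_k$. This is a misprint: the proof there uses $h_{k-1}$, and the theorem is false on the literal reading (Section V).

Write

$$
e_k(p)=|h_k(p)-d^*(p)|,\qquad E_k=\max_{p\in\Omega}e_k(p).
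$$

We first record the effect of one step on the error.

**Lemma 1.** *Under (B), for all $k\ge1$,*

$$
e_k(p)\le\begin{cases}\gamma E_{k-1} & \text{if } p\in\alpha_k,\\ e_{k-1}(p) & \text{if } p\notin\alpha_k.\end{cases} \tag{3}
$$

*Proof:* Since $\pi$ is a probability distribution, replacing $d^*$ by $h_{k-1}$ changes each bracket in (1) by at most $\gamma E_{k-1}$. The infima, and their maximum, therefore change by at most as much. As $F(d^*)=d^*$, this is the first case. In the second case, $h_k(p)$ equals $h_{k-1}(p)$ or lies between $h_{k-1}(p)$ and $d^*(p)$. ■

**Theorem 1** ([3, Theorem 2])**.** *Under (A) and (B), $h_k\to d^*$.*

*Proof:* By (3), $E_k$ is non-increasing. Let $L\ge0$ be its limit. Since $E_k\ge L$, each set $W_k=\{p: e_k(p)\ge L\}$ is nonempty. Suppose that $L>0$. Then for all large $k$ we have $\gamma E_{k-1}<L$, and (3) gives

$$
W_k\subseteq W_{k-1}\setminus\alpha_k .
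$$

A decreasing sequence of nonempty finite sets has a common element. That pair lies in only finitely many $\alpha_k$, contrary to (A). Hence $L=0$. ■

Hypothesis (B) enters only through the second case of (3). It can therefore be weakened to $|\hat h_k(p)-d^*(p)|\le|h_{k-1}(p)-d^*(p)|$ for $p\in\delta_k$, which lets a heuristic overshoot the metric. Convergence of the synchronous algorithm, an input to the proof in [3], is now the special case $\alpha_k=\Omega$.

## IV. Comparison with Other Proof Strategies

The proof in [3] can also be shortened by textbook methods. For a fair comparison, we adapt the two standard arguments to (2) as briefly as we can. Section III depends on neither.

*1) The order argument* (after [6]): Take $h_0=0$. Check from (1) that $F$ is monotone, and deduce by induction on $k$ that $h_k\le d^*$. Suppose that $g\le h_k$ for all $k\ge n$. An exact update after time $n$ leaves $p$ at or above $F(g)(p)$, and the other updates do not lower it. By (A), $F(g)\le h_k$ for all large $k$. Induction on $m$ then gives, for each $m$, that $F^m(0)\le h_k\le d^*$ for all large $k$. Finally, invoke the theorem that $F^m(0)\to d^*$ [2].

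*2) The sweep argument* (after [4], [5], [7]): Prove (3) and deduce that $E_k$ is non-increasing. Put $t_0=0$, and let $t_{m+1}$ be the first time by which every pair has had an exact update after $t_m$. Induction on $k$ shows that a pair updated exactly during $(t_m,k]$ satisfies $e_k(p)\le\gamma E_{t_m}$. Induction on $m$ then gives $E_{t_m}\le\gamma^mE_0$.

| | Proof in [3] | Order | Sweep | Section III |
|---|---|---|---|---|
| Property of $F$ proved | monotonicity | monotonicity | contraction | contraction |
| Imports $F^m(0)\to d^*$ | yes | yes | no | no |
| Proves $h_k\le d^*$ separately | yes | yes | no | no |
| Constructs a sequence of times | yes | yes | yes | no |
| Induction over levels | yes | yes | yes | no |
| Levels examined | all $F^m(0)$ | all $F^m(0)$ | all $\gamma^mE_0$ | only $L$ |

The sweep argument is the closest, and the saving over it is the smallest. Both proofs start from (3), after which one set inclusion replaces the sweep times and the two inductions. The longer arguments do give information beyond the theorem. Sweeps give a rate, and the order argument also covers undiscounted variants in which $F^m(0)\to d^*$.

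The proof of Theorem 1 does not use sweeps even implicitly. Let $\Omega$ be any nonempty compact space, and let $e_k:\Omega\to\mathbb R_+$ be upper semicontinuous functions satisfying (3), with a schedule satisfying (A). The sets $W_k$ are closed and nonempty, so the same proof, with compactness in place of finiteness, gives $E_k\to0$. Yet if $\Omega$ is countably infinite and each $\alpha_k$ is a single point, no sweep is ever completed.

## V. Illustrative Examples

Consider one action and three states with deterministic transitions $x\to y\to z\to z$. The reward is $1$ at $y$ and $0$ elsewhere. Then

$$
F(h)(x,y)=1+\gamma h(y,z),\qquad F(h)(x,z)=\gamma h(y,z),\qquad F(h)(y,z)=1,
$$

and $d^*$ takes the values $1+\gamma$, $\gamma$ and $1$ on these pairs. Each run below starts from $h_0=0$.

*1) The index in (B) must be $k-1$.* At odd steps take $\alpha_k=\Omega$ and let the unused heuristic be $\hat h_k=F(0)$. At even steps take $\delta_k=\Omega$ and $\hat h_k=0$. Then (A) holds and $h_k=\hat h_k\le d^*$ for all $k\ge1$, but $h_k(y,z)$ alternates between $1$ and $0$.

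*2) The estimates need not increase.* At step 1, change only $(x,z)$, giving it the heuristic value $\gamma$ as (B) permits. An exact update at step 2 returns it to $0$. So Theorem 1 cannot be proved by applying monotone convergence to $h_k$ itself.

*3) Counting updates is not enough.* Lemma 4 of [3] asserts that $F^m(0)\le h_{k_m}$, where $k_m$ is the first time at which every pair has had $m$ exact updates. Update one pair at a time in the repeating order $xz,xz,xy,xy,yz,yz$. Then $k_2=6$, but

$$
h_6(x,z)=0<\gamma=F^2(0)(x,z).
$$

That lemma therefore fails as stated. The order argument of Section IV repairs the gap, and Section III avoids it.

## VI. Conclusion and Future Work

The convergence theorem of [3] follows from the one-step bound (3), because a positive limiting error would force some pair to receive only finitely many exact updates. The same proof covers arbitrary initial estimates and any heuristic that does not increase the error at the pair it changes.

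The extension to continuous state spaces is raised in [3]. The compact form of our argument may help there, but one would have to identify practical schedules that keep the errors upper semicontinuous. We have not addressed that question.

## References

[1] J. Desharnais, V. Gupta, R. Jagadeesan, and P. Panangaden, "Metrics for labeled Markov systems," in *Proc. CONCUR*, LNCS 1664, 1999.

[2] N. Ferns, P. Panangaden, and D. Precup, "Metrics for finite Markov decision processes," in *Proc. UAI*, 2004, pp. 162–169.

[3] G. Comanici, P. Panangaden, and D. Precup, "On-the-fly algorithms for bisimulation metrics," in *Proc. QEST*, 2012.

[4] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications*, vol. 2, pp. 199–222, 1969.

[5] G. M. Baudet, "Asynchronous iterative methods for multiprocessors," *J. ACM*, vol. 25, no. 2, pp. 226–244, 1978.

[6] D. P. Bertsekas, "Distributed asynchronous computation of fixed points," *Mathematical Programming*, vol. 27, pp. 107–120, 1983.

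[7] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[8] P. S. Castro, "Scalable methods for computing state similarity in deterministic Markov decision processes," in *Proc. AAAI*, 2020, arXiv:1911.09291.

[9] P. Baldan, S. Gurke, B. König, and F. Wittbold, "Computing fixpoints of learned functions: Chaotic iteration and simple stochastic games," arXiv:2601.16142, 2026.

[10] A. Sharifnassab and R. S. Sutton, "Tabular TD descends the absolute Bellman error," arXiv:2612.31756, 2026.

[11] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, "Partially asynchronous, parallel algorithms for network flow and other problems," *SIAM J. Control and Optimization*, vol. 28, no. 3, pp. 678–710, 1990.
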